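# Directional Gradient Diversity: A Dichotomy for Noise-Modulated SGD Schedules on Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamza and Goel (2026) multiply a cosine schedule by a function of Curvature-Weighted Gradient Diversity (CWGD). They analyse the method on quadratics and attribute its failure on nonconvex losses to a stale Hessian. We exhibit an obstruction that remains when the Hessian is exact and refreshed at every step.

We consider bounded, possibly random step-size multipliers whose law depends on the current gradient, Hessian and noise covariance, and prove a dichotomy. If a certain local inverse temperature is constant, the last iterate converges to the set of global minimisers on every problem in our class. Otherwise there are losses on which it converges to the **worst** local minimum from every starting point, with an arbitrarily large optimality gap. CWGD falls in the second case, even under isotropic noise, where plain cosine annealing succeeds. Up to scale, exactly one deterministic multiplier falls in the first case: the reciprocal of the noise variance along the gradient. It does not involve the Hessian.

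The results assume Gaussian gradient noise and are asymptotic in the training horizon.

## 1 Introduction

On a strongly convex quadratic, the step size determines how closely SGD approaches the minimiser. On a loss with several basins, it also determines how often each barrier is crossed. A step size that varies with position can therefore change which minimum is selected.

CWGD-Cosine (Hamza and Goel, 2026) shortens the step when the gradients within a mini-batch are far apart in an inverse-Hessian norm. Its authors report that it loses to plain cosine annealing on nonconvex models. They suggest that an up-to-date curvature estimate would restore its advantage.

We test the most favourable form of that suggestion. The scheduler receives the exact Hessian, noise covariance and gradient at every step, and combines them into one scalar. We ask which such schedulers are guaranteed to end in the best basin.

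**Contributions.**

1. We give a necessary and sufficient condition for global convergence. Every rule that violates it can be driven to the worst local minimum (Theorem 4.1).
2. We identify the unique deterministic rule that satisfies the condition (Corollary 4.2). It handles anisotropic, position-dependent noise without preconditioning or injected noise.
3. We show that CWGD-Cosine violates the condition at every batch size, with a stale or a fresh Hessian (Corollary 4.3 and Remark 4.4).
4. We estimate the correct rule from $n$ auxiliary gradients per step. A finite $n$ suffices for each problem, but under anisotropic noise no fixed $n$ suffices for all problems (Section 5).

**What this paper does not claim.** We prove no running-time bound and report no experiments. Our counterexamples are worst-case constructions, and they need not explain the particular losses that Hamza and Goel measured.

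## 2 Background and Related Work

### 2.1 Long-run behaviour of SGD

The closest results are those of Azizian et al. (2024, 2025), who extend Freidlin–Wentzell theory to constant-step SGD. They show that the iterates concentrate on the minimisers of an energy that depends on both the loss and the noise. These need not minimise the loss. The energy is explicit in special cases, such as isotropic noise whose variance is a function of the loss. Hu et al. (2019) and Yang et al. (2026) study the selection caused by anisotropic noise.

Those works take the dynamics as given. We determine which scalar modulations remove the mismatch on every landscape. To our knowledge this characterisation is new.

### 2.2 Annealing

Classical global convergence theorems use isotropic noise (Chiang et al., 1987; Gelfand and Mitter, 1991). Bras and Pagès (2021) allow a position-dependent covariance, and compensate with a matrix preconditioner and a drift correction. Ozgul et al. (2026) give quantitative guarantees for learning-rate decay on structured nonconvex losses. In our setting the covariance is imposed by the problem and only a scalar can be chosen.

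### 2.3 Gradient diversity

Yin et al. (2018) introduced gradient diversity to study batch sizes. The variance along the gradient appears in the inner-product test of Bollapragada et al. (2018), also as a means of choosing the batch size.

### 2.4 Origins of the techniques

Our inverse temperature is a Cramér–Lundberg exponent. For deterministic rules, its constancy amounts to the orthogonal decomposition of the drift in Freidlin and Wentzell (2012, Chapter 4). Appendix B establishes a form of the weak reversibility of Hajek (1988).

The counterexample is a temperature ratchet in the tradition of Landauer (1975) and Büttiker (1987). The new task is to build one against an arbitrary rule in any dimension. The correct rule is generally discontinuous at critical points, so we prove the required large-deviation estimates directly, by the usual tilting and supermartingale methods.

## 3 Local Rules and Their Temperature

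### 3.1 Definition

Fix $d\ge1$ and a compact convex set $\mathcal S$ of positive definite matrices, with $\sigma_-^2I\preceq\Sigma\preceq\sigma_+^2I$ on $\mathcal S$. Constant isotropic noise is the case $\mathcal S=\{\sigma^2I\}$.

**Definition 3.1 (Problem).** A *problem* consists of a continuous map $\Sigma:\mathbb R^d\to\mathcal S$ and a coercive $C^2$ function $f$ with a finite set $Z$ of critical points. We require $\|\nabla^2f\|\le L$ and $f\le C(1+|\nabla f|^2)$ for some constants $L,C$.

The *local data* at $x$ are $j=(m,H,\Sigma)=(\nabla f(x),\nabla^2f(x),\Sigma(x))$.

**Definition 3.2 (Local rule).** A *local rule* assigns a probability law $\Pi_j$ to every triple $j=(m,H,\Sigma)$ with $H$ symmetric and $\Sigma\in\mathcal S$. The assignment is measurable, and weakly continuous where $m\ne0$. There are constants $\phi_\pm>0$ such that every $\Pi_j$ is supported in $[0,\phi_+]$ and has mean at least $\phi_-$.

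From a fixed $x_0$, we run
$$
x_{t+1}=x_t-\eta_t\phi_t\big(\nabla f(x_t)+\Sigma(x_t)^{1/2}\xi_t\big),\qquad
\eta_t=\frac{\eta_{\max}}2\Big(1+\cos\frac{\pi t}T\Big) \tag{1}
$$
for $0\le t<T$. Given the past, $\xi_t\sim\mathcal N(0,I)$ and $\phi_t\sim\Pi_{j(x_t)}$ are independent. Throughout, $\eta_{\max}\in(0,1/(L\phi_+)]$ is fixed and $T\to\infty$.

**Remark 3.3 (CWGD-Cosine).** Let $\hat S$ be the sample covariance of $B\ge2$ Gaussian per-sample gradients whose average has covariance $\Sigma$. Then $\hat S$ is independent of that average. The CWGD multiplier is
$$
\phi=\frac1{1+2\alpha\operatorname{tr}(W\hat S)/C_0},\qquad \alpha,C_0>0. \tag{2}
$$
In the *stale* version, $W$ is a fixed positive definite matrix. In the *fresh* version, $W=(|H|+\varepsilon I)^{-1}$ or $W=\operatorname{diag}(|H_{kk}|+\varepsilon)^{-1}$, where the absolute values accommodate negative curvature. Both are local rules, since Jensen's inequality bounds the mean of (2) from below. We treat $C_0$ as a constant until Remark C.1.

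### 3.2 The inverse temperature

For local data $j$, put $X=-\phi(m+\Sigma^{1/2}\xi)$ and define
$$
\Lambda_j(p)=\log\mathbb E e^{p\cdot X}
=\log\mathbb E\exp\big(-\phi\,p\cdot m+\tfrac12\phi^2p^\top\Sigma p\big),
\qquad
\ell_j(v)=\sup_p\{p\cdot v-\Lambda_j(p)\}.
$$
The function $\Lambda_j$ is smooth and strictly convex, and $\Lambda_j(0)=0$. Let $a_0=1/(\phi_+\sigma_+^2)$.

**Proposition 3.4 (Basic properties).** The following hold, with constants $c,C>0$ depending only on $\phi_\pm$ and $\sigma_\pm$.

(a) $\ell_j(v)\le C(|v|^2+|m|^2)$, and the maximiser satisfies $|p|\le C(|v|+|m|)$.

(b) $\Lambda_j(a_0m)\le-c\min(|m|^2,1)$.

(c) If $m\ne0$, then $b\mapsto\Lambda_j(bm)$ has a unique positive zero $\beta(j)$ and is negative on $(0,\beta(j))$. The vectors $v^+(j)=\nabla\Lambda_j(\beta(j)m)$ and $v^-(j)=-(\mathbb E\phi)m$ satisfy
$$
m\cdot v^+>0>m\cdot v^-,\qquad \ell_j(v^+)=\beta(j)\,m\cdot v^+,\qquad \ell_j(v^-)=0. \tag{3}
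$$

(d) $\Lambda,\ell,\beta$ and $v^\pm$ are continuous in all their arguments where $m\ne0$.

*Proof.* Jensen's inequality gives $\Lambda_j(p)\ge-\phi_+|p||m|+\frac12\phi_-^2\sigma_-^2|p|^2$. This implies (a), because the supremum defining $\ell_j$ is nonnegative.

At $p=a_0m$ the exponent is at most $-a_0\phi|m|^2/2$. Bounding its exponential by the chord over $[0,\phi_+]$ gives
$$
e^{\Lambda_j(a_0m)}\le1-\frac{\phi_-}{\phi_+}\big(1-e^{-|m|^2/(2\sigma_+^2)}\big),
$$
which implies (b).

The function in (c) is strictly convex, vanishes at zero with negative slope, and tends to infinity. It therefore has one positive zero, at which its slope is positive. The identity $\ell_j(\nabla\Lambda_j(p))=p\cdot\nabla\Lambda_j(p)-\Lambda_j(p)$ gives the rest of (3).

Weak continuity of $\Pi_j$ makes $\Lambda$ and $\nabla_p\Lambda$ continuous. Continuity of $\ell$ follows from the bound on the maximiser, and that of $\beta$ from the strict change of sign. ∎

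We call $\beta(j)$ the *inverse temperature*. By (3), it is the large-deviation cost per unit of height gained along $v^+$.

### 3.3 Connection to gradient diversity

For $m\neq0$, define the *Directional Gradient Diversity*
$$
\mathrm{DGD}(m,\Sigma)=\frac{m^\top\Sigma m}{|m|^2}.
$$
For a deterministic multiplier $\phi=\Phi(j)$, solving $\Lambda_j(\beta m)=0$ gives
$$
\beta(j)=\frac2{\Phi(j)\,\mathrm{DGD}(m,\Sigma)}. \tag{4}
$$

## 4 Main Theoretical Result

**Theorem 4.1 (Best minimum or worst minimum).** Fix $d$, $\mathcal S$ and a local rule.

(i) If $\beta$ is constant on $\{m\ne0\}$, then on every problem and from every $x_0$,
$$
\operatorname{dist}(x_T,\arg\min f)\to0\quad\text{in probability.}
$$

(ii) If $\beta$ is not constant, there are $L,\Delta>0$ with the following property. For every $N\ge1$, there is a $C^\infty$ problem with $\|\nabla^2f\|\le L$ and exactly $N+1$ local minimisers $z_0,\dots,z_N$, such that $f(z_i)=i\Delta$ and, from every $x_0$,
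$$
x_T\to z_N\quad\text{in probability.}
$$

*Proof.* The full argument is in the appendices. Appendix A reduces the location of $x_T$ to a comparison between the costs of leaving and re-entering sets of critical points. Appendix B shows that, when $\beta$ is constant, both costs are governed by the same mountain-pass height. Appendix C builds a staircase of wells whose uphill exits have a small $\beta$ and whose downhill exits have a large $\beta$. ∎

In case (ii), the gap $N\Delta$ is unbounded while the smoothness and noise bounds stay fixed. The conclusion holds even when $x_0$ is the global minimiser.

**Corollary 4.2 (Uniqueness).** A deterministic local rule is in case (i) if and only if, for some constant $c>0$,
$$
\Phi(m,H,\Sigma)=c\,\frac{|m|^2}{m^\top\Sigma m}\qquad\text{whenever }m\ne0. \tag{5}
$$

*Proof.* Apply (4). ∎

Rule (5) is bounded between $c/\sigma_+^2$ and $c/\sigma_-^2$. It may take any value in that range at $m=0$.

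**Corollary 4.3 (Rules that use only curvature and diversity).** Suppose $\Pi_j$ does not depend on $m$. The rule is in case (i) if and only if both of the following hold:

- Every matrix in $\mathcal S$ is a multiple of the identity.
- There is a constant $c>0$ such that $\phi\in\{0,c/\sigma^2\}$ almost surely whenever $\Sigma=\sigma^2I$.

*Proof.* Suppose $\beta$ is constant. Fix $H$, $\Sigma$ and a unit vector $u$, and let
$$
G_u=-\beta\phi+\tfrac12\beta^2\phi^2\,u^\top\Sigma u. \tag{6}
$$
Taking $m=\sqrt t\,u$ shows that $\mathbb Ee^{tG_u}=1$ for all $t>0$. Since $G_u$ is bounded, it vanishes almost surely. Thus $\phi\in\{0,2/(\beta u^\top\Sigma u)\}$. As $\phi>0$ with positive probability, $u^\top\Sigma u$ cannot depend on $u$. Conversely, the two conditions give $\beta=2/c$. ∎

**Remark 4.4 (Refreshing the Hessian).** Let $\mathcal S=\{\sigma^2I\}$, the noise model in Hamza and Goel's theorem. Plain cosine annealing is in case (i). Corollary 4.3 classifies (2) as follows.

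| Curvature | Sampled $\hat S$, any $B\ge2$ | $\hat S$ replaced by its mean |
|---|---|---|
| Stale | case (ii) | case (i) |
| Fresh | case (ii) | case (ii) |

With sampled $\hat S$, the law of $\phi$ has no atoms. With $\hat S$ replaced by its mean, the stale multiplier is constant and the fresh multiplier varies with $H$. The only successful variant is therefore plain cosine with a rescaled step, and refreshing its Hessian destroys the guarantee.

## 5 DGD-Cosine: Algorithm and Estimator

### 5.1 The estimator

Rule (5) uses the true gradient direction. To estimate it, draw $n\ge2$ auxiliary mini-batch gradients $g_1,\dots,g_n\sim\mathcal N(m,\Sigma)$ with average $\bar g$, and set
$$
\widehat{\mathrm{DGD}}=\frac1{n(n-1)}\sum_{i<k}\Big\langle g_i-g_k,\frac{\bar g}{|\bar g|}\Big\rangle^2. \tag{7}
$$
This has the pairwise form of CWGD, with a projection in place of $H^{-1/2}$. It is the sample variance of $n$ inner products, so it takes $O(nd)$ operations.

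### 5.2 Full algorithm

**Algorithm 1 (DGD-Cosine).** For $t=0,\dots,T-1$:

1. Compute (7) from $n$ independent auxiliary gradients at $x_t$.
2. Let $\phi_t$ be $1/\widehat{\mathrm{DGD}}$, clipped to $[\sigma_+^{-2},\sigma_-^{-2}]$.
3. Draw a new mini-batch and take the step (1).

**Theorem 5.1 (Finitely many probes suffice for each problem).** For every problem there is an $n_0$, independent of $T$ and $x_0$, such that Algorithm 1 with any $n\ge n_0$ satisfies $\operatorname{dist}(x_T,\arg\min f)\to0$ in probability.

The proof is in Appendix B. The dependence of $n_0$ on the problem cannot be removed by choosing a better estimator.

**Proposition 5.2 (No fixed number suffices for all problems).** Suppose $\mathcal S$ contains a matrix that is not a multiple of the identity. Every local rule that is also weakly continuous at $m=0$ is in case (ii). This includes every measurable function of $n$ auxiliary gradients with values in $[\phi_-,\phi_+]$.

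*Proof.* If $\beta$ is constant, then $t^{-1}\mathbb E[e^{tG_u}-1]=0$ under the law at $(\sqrt t\,u,H,\Sigma)$. Letting $t\downarrow0$ gives
$$
u^\top\Sigma u=\frac{2\,\mathbb E\phi}{\beta\,\mathbb E\phi^2},
$$
with the moments taken at $(0,H,\Sigma)$. The right side does not depend on $u$, which is a contradiction. For the last assertion, the joint law of the auxiliary gradients is continuous in $(m,\Sigma)$ in total variation. ∎

## 6 Limitations

**1. Long horizons.** Selection takes place at step sizes of order $1/\log T$. The horizon may need to be exponentially large in the barrier heights before the limit is visible.

**2. Noise model.** We assume nondegenerate Gaussian noise and a multiplier that is conditionally independent of the update gradient. Gradient clipping and normalisation are outside this model.

**3. Memory.** Moving-average proxies are not local rules. We cover the exact current quantities that they are meant to track.

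**4. Size of the counterexamples.** In Theorem 4.1(ii), $L$ depends on the rule and may be large. We do not classify rules that need only succeed for one prescribed $L$.

## 7 Discussion

CWGD weights the noise by curvature and sums over all directions. Equation (4) shows that the local cost of climbing depends only on the noise along the gradient. Any other deterministic modulation makes some slopes cheaper to climb than others, and repeating those slopes turns a small discrepancy into an unbounded error.

Two questions remain open. One is whether a finite-batch rule that also depends on the update gradient can succeed on every problem. The other is how $n_0$ in Theorem 5.1 scales with the landscape.

## 8 Conclusion

A local modulation of cosine annealing either finds global minima on every problem in our class or can be led to the worst local minimum. CWGD is of the second kind even with exact curvature, so removing staleness cannot give it a general nonconvex advantage over plain cosine. Among deterministic rules, only multiples of $1/\mathrm{DGD}$ are of the first kind.

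## Appendix A: A Selection Criterion

Fix a problem and a local rule, and normalise $\min f=0$. Write $\Lambda_x$, $\ell_x$ and $v^\pm(x)$ for the quantities at $j(x)$, and write (1) as $x_{t+1}=x_t+\eta_tX_t$.

**Costs.** A *path* is a piecewise $C^1$ curve $\gamma:[0,S]\to\mathbb R^d$ that meets $Z$ at finitely many times. Its *action* is $\int_0^S\ell_{\gamma(u)}(\dot\gamma(u))\,du$. Let $Q(x,x')$ be the infimum of the action over paths from $x$ to $x'$, and let $Q(x,A)=\min_{z\in A}Q(x,z)$. The function $Q$ satisfies the triangle inequality. Applying Proposition 3.4(a) to unit-speed segments gives
$$
Q(x,x')\le C|x-x'|\quad\text{on bounded sets.} \tag{8}
$$

**Barriers.** A function $V\in C^2(\mathbb R^d)$ is a *subsolution* on $\Omega$ if $\Lambda_x(\nabla V(x))\le0$ for all $x\in\Omega$. Subsolutions form a convex set that contains $0$ and $a_0f$. For $z\in A\subseteq Z$, define
$$
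U(z,A)=\sup\Big\{\min_{\partial\Omega}V-V(z)\Big\}\ge0.
$$
The supremum is over bounded open sets $\Omega\ni z$ with $\overline\Omega\cap Z\subseteq A$, and over subsolutions $V$ on $\Omega$.

**Proposition A.1.** Let $\emptyset\ne A_0\subset\dots\subset A_K=Z$, where $A_0$ consists of local minimisers. Let $E:Z\to[0,\infty)$ vanish exactly on $A_0$. Suppose there are numbers $h_0,\dots,h_{K-1}$ such that
$$
E(z')+Q(z',A_k)<h_k<E(z)+U(z,A_k) \tag{9}
$$
for all $z\in A_k$ and $z'\in A_{k+1}\setminus A_k$. Then $\operatorname{dist}(x_T,A_0)\to0$ in probability, from every $x_0$.

*Proof.* Let $D_z$ be the open ball of radius $r$ about $z\in Z$, and let $D=\bigcup_zD_z$. In each estimate below, $r$ is taken sufficiently small first, and then $\eta$.

**Step 1: Time away from critical points.** Smoothness and $L\eta_t\phi_t\le1$ give
$$
\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\tfrac12\phi_-\eta_t\,\mathbb E|\nabla f(x_t)|^2+C\eta_t^2. \tag{10}
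$$
By the growth condition, $\mathbb Ef(x_{t+1})\le(1-c\eta_t)\mathbb Ef(x_t)+C\eta_t$ for some small $c>0$. Hence $\mathbb Ef(x_t)$ is bounded uniformly in $t$ and $T$.

Now sum (10) over an interval $J$ on which $\eta/2\le\eta_t\le\eta$. Since $|\nabla f|$ is bounded below outside $D$,
$$
\mathbb E\,\#\{t\in J:x_t\notin D\}\le C_r(\eta^{-1}+\eta|J|). \tag{11}
$$

**Step 2: Upper bound for leaving.** Let $V$ be a subsolution on a bounded open set $\Omega$, let $z\in Z\cap\Omega$, and let $w<\min_{\partial\Omega}V-V(z)$.

*Claim.* If $x_t\in D_z$ and $\eta_t\le\eta$, then the conditional probability of leaving $\Omega$ at or before the next visit to $D$ is at most $e^{-w/\eta}$.

Put $\tilde V=(1-\epsilon)V+\epsilon a_0f$. Convexity and Proposition 3.4(b) give
$$
\Lambda_x(\nabla\tilde V)\le-\epsilon c\min(|\nabla f|^2,1)\quad\text{on }\Omega.
$$
For small $\epsilon$ and $r$, we have $D_z\subset\Omega$ and $\min_{\partial\Omega}\tilde V>\sup_{D_z}\tilde V+w+\epsilon$. Use a cutoff just outside $\overline\Omega$ to interpolate between $\tilde V$ and the constant $\min_{\partial\Omega}\tilde V$. We may then assume that $\tilde V$ has a bounded Hessian and that
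$$
\inf_{\Omega^c}\tilde V\ge\sup_{D_z}\tilde V+w+\epsilon.
$$

Every step from time $t$ on has size $a\eta$ for some $a\in[0,1]$. Uniformly over $x\in\Omega$,
$$
\mathbb E\,e^{(\tilde V(x+a\eta X)-\tilde V(x))/\eta}
\le\mathbb E\,e^{a\nabla\tilde V\cdot X+Ca^2\eta|X|^2}
\le e^{a\Lambda_x(\nabla\tilde V)}+C'a^2\eta.
$$
The second inequality uses $e^y\le1+ye^y$, the Gaussian tails of $X$, and $\Lambda_x(ap)\le a\Lambda_x(p)$.

For small $\eta$, the right side is at most $2$ on $\Omega$ and at most $1$ on $\Omega\setminus D$. Stop at the first time after $t$ at which the iterate lies in $D\cup\Omega^c$, or at $T$. The stopped process $e^{\tilde V/\eta}$ is a supermartingale from time $t+1$. The probability in question is therefore at most $2e^{-(w+\epsilon)/\eta}$, which proves the claim.

**Step 3: Lower bound for returning.** Let $z\neq z'$ be critical points and let $w>Q(z',z)$.

*Claim.* For $q\in(1,2)$ close enough to $1$, there is an integer $\nu=O(1/\eta)$ with the following property. If $x_t\in D_{z'}$ and $\eta_t,\dots,\eta_{t+\nu}\in[\eta/q,\eta]$, then $D_z$ is visited during $(t,t+\nu]$ with conditional probability at least $e^{-w/\eta}$.

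Choose a path $\gamma$ from $z'$ to $z$ with action less than $w$, and let
$$
\ell^\delta(u)=\sup\{\ell_x(v):|x-\gamma(u)|<\delta,\ |v-\dot\gamma(u)|<\delta\}.
$$
By Proposition 3.4(a), (d) and bounded convergence, we can fix $\delta$ and $q$ with $q\int_0^S\ell^\delta<w$. Take $r<\min(\delta/2,\delta S)$.

Define $\tilde\gamma(u)=\gamma(u)+(1-u/S)(x_t-z')$ and $u_k=\sum_{i<k}\eta_{t+i}$. Let $k^*\le qS/\eta$ be the last index with $u_k\le S$. For $k<k^*$, let $v_k$ be the average velocity of $\tilde\gamma$ on $[u_k,u_{k+1}]$. The tracking error is $\zeta_k=x_{t+k}-\tilde\gamma(u_k)$.

Construct a law $\tilde{\mathbb P}$ as follows. Until $k=k^*$ or $|\zeta_k|\ge r/2$, tilt the law of $X_{t+k}$ by $e^{p\cdot X-\Lambda(p)}$, where $p$ attains $\ell_{x_{t+k}}(v_k)$. The tilted variable has mean $v_k$ and relative entropy $\ell_{x_{t+k}}(v_k)$. Its second moment is bounded, because $p$ is bounded by Proposition 3.4(a).

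Under $\tilde{\mathbb P}$, the stopped error is a martingale with total variance $O(\eta)$. Hence the event $\mathcal E=\{\max_{k\le k^*}|\zeta_k|<r/2\}$ has $\tilde{\mathbb P}(\mathcal E)=1-O(\eta)$. On this event, $x_{t+k^*}\in D_z$.

Before stopping, $|x_{t+k}-\gamma(u)|\le3r/2+O(\eta)<\delta$ for $u\in[u_k,u_{k+1}]$. Convexity in $v$ then gives
$$
\ell_{x_{t+k}}(v_k)\le\frac q\eta\int_{u_k}^{u_{k+1}}\ell^\delta,
\qquad\text{so}\qquad
\mathrm{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)\le\frac q\eta\int_0^S\ell^\delta.
$$
The claim follows from the data-processing bound $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde{\mathbb P}(\mathcal E)\log(1/\mathbb P(\mathcal E))-\log2$.

**Step 4: Counting crossings.** Choose domains, subsolutions and paths that witness the finitely many inequalities (9). Choose $r,q,\nu$ that work for all of them. We also require the balls to be disjoint, and each domain used for $A_k$ to miss the balls centred outside $A_k$.

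Let $[t_0,t_1]$ be an interval on which $\eta/q\le\eta_t\le\eta$. The time $t_0$ may be a stopping time, and we condition on the past at $t_0$. Assume one of the following:

- (a) $x_{t_0}$ lies in a ball centred in $A_0$.
- (b) $Te^{-h_k/\eta}\ge1$ for every $k$.

Let $\mu_k(z)$ be the expected number of times $t\in[t_0,t_1-k\nu]$ with $x_t\in D_z$. We prove by induction that
$$
\mu_k(z)\le Te^{-E(z)/\eta}\qquad(z\in A_k). \tag{12}
$$
This is trivial for $k=0$. Assume it for $k$, and list the times in $[t_0,t_1-k\nu]$ at which $x_t\in D$. Call two consecutive visits a *departure* if the first ball is centred in $A_k$ and the second is not. Call the reverse a *return*.

By Step 2, the expected number of departures is at most
$$
\sum_{z\in A_k}\mu_k(z)e^{-(h_k-E(z))/\eta}\le|Z|\,Te^{-h_k/\eta}.
$$
Returns outnumber departures by at most one, and in case (a) they do not outnumber them. In either case, the expected number of returns is at most $(|Z|+1)Te^{-h_k/\eta}$.

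Let $z'\in A_{k+1}\setminus A_k$, and apply Step 3 with $Q(z',A_k)<w<h_k-E(z')$. Each visit to $D_{z'}$ up to time $t_1-(k+1)\nu$ is followed by a return within $\nu$ steps with conditional probability at least $e^{-w/\eta}$. Each return is counted by at most $\nu$ such visits. Therefore
$$
\mu_{k+1}(z')\,e^{-w/\eta}\le\nu(|Z|+1)\,Te^{-h_k/\eta}.
$$
Since $\nu=O(1/\eta)$, this gives (12) for $z'$. For $z\in A_k$, use $\mu_{k+1}(z)\le\mu_k(z)$.

**Step 5: Following the cosine schedule.** Fix $M>0$ larger than every $h_k$, and put
$$
\eta^{(l)}=\frac{Mq^{-l/2}}{\log T},\qquad J_l=\{t:\eta^{(l+1)}<\eta_t\le\eta^{(l)}\}.
$$
Since $\eta_t=\eta_{\max}\sin^2(\pi(T-t)/(2T))$, we have $|J_l|\asymp T/\sqrt{\log T}$ for each fixed $l$.

We show by induction on $l\ge0$ that, with probability tending to one, a ball centred in $A_0$ is visited during $J_{l+1}$. Apply Step 4 with $\eta=\eta^{(l)}$ and $t_1=\max J_{l+1}$. For $l=0$, take $t_0=\min J_0$, so that (b) holds. For $l\ge1$, take $t_0$ to be the first such visit in $J_l$, so that (a) holds.

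By (12), the expected time in $J_{l+1}$ spent in the other balls is at most
$$
\sum_{z\notin A_0}T^{1-E(z)/M}+K\nu=o(|J_{l+1}|).
$$
By (11), the expected time outside $D$ is also $o(|J_{l+1}|)$. Markov's inequality completes the induction.

Finally, fix a small accuracy $\rho>0$. Each $z\in A_0$ is a strict local minimiser, because critical points are isolated. Step 2 therefore applies to the ball of radius $\rho$ about $z$, with $V=a_0f$ and some $w_0>0$. We include these domains when choosing $r$.

Fix $l\ge1$ with $Mq^{-l/2}\le w_0/2$. After a visit to $D_z$ in $J_l$, a union bound over subsequent visits shows that the probability of ever reaching distance $\rho$ from $z$ is at most $Te^{-w_0/\eta^{(l)}}\le1/T$. ∎

## Appendix B: Complete Proofs of Theorems 4.1(i) and 5.1

Assume that $\beta$ is constant and $\min f=0$. For $\emptyset\ne A\subsetneq Z$, define the pass height
$$
h(A)=\inf\{c:\text{some component of }\{f<c\}\text{ meets both }A\text{ and }Z\setminus A\}.
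$$
No component of $\{f<h(A)\}$ meets both sets. Otherwise a curve would join them on which the maximum of $f$ is less than $h(A)$.

**Step 1: The barrier.** For $z\in A$, we claim that
$$
\beta f(z)+U(z,A)\ge\beta h(A). \tag{13}
$$
This is immediate if $f(z)\ge h(A)$. Otherwise take $f(z)<c<h(A)$, and let $\Omega$ be the component of $\{f<c\}$ that contains $z$. Its closure is a connected subset of $\{f<h(A)\}$, so it misses $Z\setminus A$. The function $\beta f$ is a subsolution and equals $\beta c$ on $\partial\Omega$. Letting $c\uparrow h(A)$ proves (13).

**Step 2: Two descending flows.** The fields $v^-$ and $-v^+$ are continuous off $Z$, and $f$ decreases strictly along both. From each $x\notin Z$, choose a maximal trajectory of each field, using Peano's theorem.

Both trajectories stay in a compact sublevel set. Neither can remain at a positive distance from $Z$, since it would then exist for all time with $f$ decreasing at a rate bounded below. Let $z^-(x)$ and $z^+(x)$ be critical points in their respective closures. For $x\in Z$, set $z^\pm(x)=x$.

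Follow the first trajectory forwards and the second backwards. Equations (3) and (8) give
$$
Q(x,z^-(x))=0,\qquad \beta f(z^+(x))+Q(z^+(x),x)\le\beta f(x). \tag{14}
$$

**Step 3: A return over the same pass.** We claim that some $z'\in Z\setminus A$ satisfies
$$
\beta f(z')+Q(z',A)\le\beta h(A). \tag{15}
$$
Since $Z$ is finite, there is one pair in $A\times(Z\setminus A)$ that shares a component of $\{f<c\}$ for every $c>h(A)$. The closures of these components are nested, compact and connected. Their intersection $\Gamma$ is a connected subset of $\{f\le h(A)\}$ that contains the pair.

For $x\in\Gamma$, the points $z^+(x)$ and $z^-(x)$ are either both in $A$ or both outside $A$. This is clear if $x\in Z$. Otherwise $x$ has a neighbourhood whose intersection with $\{f<h(A)\}$ is connected; when $f(x)=h(A)$, this follows from the implicit function theorem. Both trajectories enter that intersection immediately and continue to descend. Thus $z^\pm(x)$ lie in the same component of $\{f<h(A)\}$.

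This divides $\Gamma$ into two nonempty classes. By connectedness, there are arbitrarily close points $x,x'\in\Gamma$ with $z^+(x)\notin A$ and $z^-(x')\in A$. Equations (8) and (14) yield
$$
\beta f(z^+(x))+Q(z^+(x),A)\le\beta h(A)+C|x-x'|.
$$
Since $Z$ is finite, (15) follows.

**Step 4: Applying the criterion.** Let $A_0=\arg\min f$. While $A_k\ne Z$, obtain $z_{k+1}$ from (15) with $A=A_k$, and put $A_{k+1}=A_k\cup\{z_{k+1}\}$. Set $E=0$ on $A_0$ and
$$
E(z_k)=\beta f(z_k)-2k\epsilon,\qquad h_k=\beta h(A_k)-(2k+1)\epsilon.
$$
Choose $\epsilon>0$ small enough that every $E(z_k)$ is positive. Then (13) and (15) imply (9), and Proposition A.1 proves Theorem 4.1(i). ∎

**Step 5: Estimated multipliers.** Keep the $A_k$, $E$ and $h_k$ constructed for the exact rule $1/\mathrm{DGD}$, which has $\beta=2$. Algorithm 1 is a local rule whose bounds $\phi_\pm$ do not depend on $n$. We mark its quantities with a superscript $n$, and verify (9) for large $n$.

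Its multiplier converges in probability to $1/\mathrm{DGD}$, uniformly over $\Sigma\in\mathcal S$ and over $m$ in compact sets that exclude zero. Hence $\Lambda^n\to\Lambda$ locally uniformly where $m\ne0$. By Proposition 3.4(a), $\ell^n\to\ell$ there, and the $\ell^n$ are locally bounded uniformly in $n$. The action of every path therefore converges, so $\limsup_nQ^n\le Q$.

For the barriers, use the domains of Step 1 with $V=b\,\theta(f)$, where $0<b<2$. Here $\theta$ is smooth, $0\le\theta'\le1$, and $\theta'$ vanishes near the critical values. On the part of $\overline\Omega$ where $\theta'(f)\ne0$, the gradient is bounded away from zero. On that part, $\Lambda_x(b\nabla f)$ is at most a negative constant, so $\Lambda^n_x(b\nabla f)\le0$ for large $n$. By convexity, $V$ is then a subsolution for $\Lambda^n$.

Take $b$ close to $2$, and $\theta'=1$ outside a set of small measure. This gives $2f(z)+\liminf_nU^n(z,A)\ge2h(A)$. The finitely many strict inequalities (9) thus hold for all large $n$, which proves Theorem 5.1. ∎

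## Appendix C: Complete Proof of Theorem 4.1(ii)

Choose local data $j_i=(m_i,H_i,\Sigma_i)$, $i=0,1$, with $m_i\ne0$ and $\beta_0:=\beta(j_0)<\beta_1:=\beta(j_1)$. Fix
$$
1<\lambda<\beta_1/\beta_0,\qquad v_0=v^+(j_0),\qquad v_1=v^-(j_1).
$$
If $d=1$, choose $m_0$ and $m_1$ of opposite signs, and orient the axis so that $m_0>0$. This is possible because equality of $\beta$ on all pairs of opposite sign would make $\beta$ constant.

**Step 1: Coordinates that realise the local data.** Let $R_i(x)=m_i\cdot x+\frac12x^\top H_ix$. Choose linear maps $Y_i:\mathbb R^d\to\mathbb R^{d-1}$ with kernel $\mathbb Rv_i$, and put
$$
\psi_0(x)=\big(R_0(x)-|Y_0x|^2,\;Y_0x\big),\qquad
\psi_1(x)=\big(|Y_1x|^2-R_1(x),\;Y_1x\big).
$$
Since $m_i\cdot v_i\ne0$, the derivatives $D\psi_i(0)$ are invertible. Their determinants are positive if $d=1$. If $d\ge2$, we make them positive by changing the sign of a row of $Y_i$ when necessary.

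Near zero, each $\psi_i$ agrees with a diffeomorphism $\tilde\psi_i$ that is the identity outside the ball of radius $1/4$. This is standard (Palais, 1960), and the argument is short. A matrix of positive determinant is a product of exponentials $e^A$. Near zero, each factor is the time-one flow of a cut-off version of the field $Ax$. The remaining map has the form $x+O(|x|^2)$, and cutting off its remainder at a small scale gives a $C^1$-small perturbation of the identity.

Define a diffeomorphism $\Psi=(s,y):\mathbb R^d\to\mathbb R\times\mathbb R^{d-1}$ as follows. For $k=1,\dots,2N$, on the ball of radius $1/4$ about $ke_1$, set
$$
\Psi(x)=ke_1+\tilde\psi_i(x-ke_1),\qquad\Sigma(x)=\Sigma_i,
$$
with $i=0$ for odd $k$ and $i=1$ for even $k$. Elsewhere, let $\Psi$ be the identity, and let $\Sigma$ interpolate smoothly within the segment $[\Sigma_0,\Sigma_1]\subseteq\mathcal S$.

**Step 2: The staircase.** Let $\tau>0$ be small. Choose smooth bumps $w_0,w_1$ with values in $[0,1]$, equal to $1$ on $[0,\lambda\tau]$ and $[0,\tau]$ respectively, and supported within distance $\tau^2$ of those intervals. On $[0,2N+1]$, set
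$$
F'(s)=-\tau^2\cos(\pi s)+\sum_{k\text{ odd}}w_0(s-k)-\sum_{k\text{ even}}w_1(s-k),
$$
where $1\le k\le2N$. Extend $F'$ smoothly without new zeros, so that $F'(s)=s$ for $s\le-1$ and $F'(s)=s-2N-1$ for $s\ge2N+2$. Use the same end pieces for every $N$. Normalise $F(1/2)=0$, and define
$$
f(x)=F(s(x))+|y(x)|^2.
$$

The critical points lie on the curve $y=0$. They are the minimisers $z_i$ at $s=2i+\frac12$, for $0\le i\le N$, and the passes $z_i'$ at $s=2i+\frac32$, for $0\le i<N$. We have
$$
f(z_i)=i\Delta,\qquad\Delta=(\lambda-1)\tau+O(\tau^2)>0,\qquad f(z_i')-f(z_i)=\lambda\tau+O(\tau^2).
$$
The pair $(f,\Sigma)$ satisfies Definition 3.1, and its Hessian bound does not depend on $N$.

Call $\{0\le s-k\le\lambda\tau\}$, for odd $k$, a *hot slab*. Call $\{0\le s-k\le\tau\}$, for even $k$, a *cold slab*. Within a slab and near $ke_1$, the function $f-R_i(\cdot-ke_1)$ has gradient and Hessian of size $O(\tau^2)$. For small $\rho$, it follows that
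$$
j(x)=j_i+O(\rho+\tau)\quad\text{on the part of the slab where }|y|\le\rho, \tag{16}
$$
with $i=0$ on hot slabs and $i=1$ on cold slabs. All estimates below are uniform in $N$.

**Step 3: The cost of moving up one well.** Travel along $y=0$ from $z_i$ to $z_{i+1}$. On this curve, $|\nabla f|\le C|F'(s)|$. We bound the action on four kinds of piece as $\tau\to0$.

- In the hot slab, the curve is a straight line in direction $v_0$. At velocity $v_0$, crossing takes time $(1+o(1))\lambda\tau/(m_0\cdot v_0)$. By (3), (16) and continuity, the action is $(\lambda\beta_0+o(1))\tau$.
- In the cold slab, use velocity $v_1$. Crossing takes time $O(\tau)$ and $\ell=o(1)$, so the action is $o(\tau)$.
- On the four intervals of length $\tau^2$ that adjoin the slabs, use $\dot s=1$. By Proposition 3.4(a), the action is $O(\tau^2)$.
- Elsewhere $|F'|\le\tau^2$, and we use $\dot s=\tau^2$. Then $\ell=O(\tau^4)$ for a time $O(\tau^{-2})$.

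The constant in Proposition 3.4(a) does not depend on the Hessian, so the last two bounds are uniform in $\tau$. The path passes through $z_i'$. Hence
$$
\max\{Q(z_i,z_{i+1}),\,Q(z_i',z_{i+1})\}\le(\lambda\beta_0+o(1))\tau. \tag{17}
$$

**Step 4: The barrier to moving down.** Fix $b\in(\lambda\beta_0,\beta_1)$, so that $\Lambda_{j_1}(bm_1)<0$. For even $k$, we have $-\nabla s=m_1$ at $ke_1$. By (16) and continuity, there is a fixed $\rho\in(0,1)$ such that, for all small $\tau$,
$$
\Lambda_x(-b\nabla s)\le0\quad\text{on the cold slabs where }|y|\le\rho.
$$
Fix $\epsilon\in(0,1)$ with $b':=(1-\epsilon)^2b-\epsilon a_0\lambda>\lambda\beta_0$. Let $\theta$ be smooth with $-1\le\theta'\le0$, equal to $(1-\epsilon)\tau$ on $(-\infty,0]$ and to zero on $[\tau,\infty)$. For $1\le i\le N$, put
$$
\Omega_i=\{2i<s<2N+4,\ |y|<\rho\},\qquad
V_i=(1-\epsilon)\,b\,\theta(s-2i)+\epsilon a_0\big(f-f(z_i)\big).
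$$
The gradient of $b\,\theta(s-2i)$ vanishes off one cold slab. On that slab, it lies on the segment from $0$ to $-b\nabla s$. Thus $V_i$ is a convex combination of subsolutions on $\Omega_i$.

For $s\ge2i$, we have $F(s)\ge f(z_i)$. Consequently:

- $V_i\ge(1-\epsilon)^2b\tau$ on the face $s=2i$.
- $V_i\ge\epsilon a_0\rho^2$ on the rest of $\partial\Omega_i$, and this bound is the larger one for small $\tau$.
- $V_i(z_i)=0$ and, if $i<N$, $V_i(z_i')=\epsilon a_0\lambda\tau+O(\tau^2)$.

The critical points in $\overline\Omega_i$ are exactly those with index at least $i$. If $A$ contains all of them, then
$$
U(z,A)\ge(b'-o(1))\tau\quad\text{for each critical point }z\text{ of index }i. \tag{18}
$$

**Step 5: Applying the criterion.** Fix $\tau$ so small that the lower bound $U_*$ in (18) exceeds the upper bound $Q_*$ in (17). This fixes $L$ and $\Delta$ independently of $N$.

Let $A_k$ consist of the critical points with index at least $N-k$, so that $A_0=\{z_N\}$ and $A_N=Z$. Set $E(z_N)=0$ and $E=(U_*-Q_*)/3$ elsewhere, and let $h_k=(U_*+Q_*)/2$. Equations (17) and (18) give (9). By Proposition A.1, $x_T\to z_N$ in probability. ∎

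**Remark C.1 (Random normalisation in CWGD-Cosine).** In Hamza and Goel's algorithm, $W$ and $C_0$ are computed at $x_0$, and $C_0$ comes from a random batch. The construction covers this too.

Take $\mathcal S=\{\sigma^2I\}$ and $x_0=-2e_1$. Near this point all our landscapes equal the same diagonal quadratic, up to an additive constant. So $W$ and the law of $C_0$ do not depend on $\lambda$, $\tau$ or $N$.

Use $j_0=(2e_1,I,\sigma^2I)$ and $j_1=(-e_1,I,\sigma^2I)$. With $\beta=\beta(j_1)$ in (6), the function $t\mapsto\mathbb Ee^{tG_{e_1}}$ is strictly convex and equals $1$ at $t=0$ and $t=1$. It exceeds $1$ at $t=4$, so $\beta(j_0)<\beta(j_1)$ for every $C_0$. Both $v_i$ are parallel to $e_1$, so $\Psi$ can be chosen independently of $C_0$.

Since $\Lambda$ is jointly continuous in $C_0$ and its other arguments, the estimates in Steps 3 and 4 are locally uniform in $C_0$. One pair $(\lambda,\tau)$ therefore works on any given compact interval of positive values of $C_0$. Given $\delta>0$, choose an interval of probability at least $1-\delta$ and condition on $C_0$. For every $N$ and every neighbourhood $O$ of the worst minimiser $z_N$, their algorithm then satisfies $\liminf_T\mathbb P(x_T\in O)\ge1-\delta$.
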